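\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand\cT{\mathcal{T}}
\newcommand\cE{\mathcal{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\cG{\mathcal{G}}
\newcommand\Floc{F_{\mathrm{loc}}}
\newcommand{\en}[1]{|#1|_{\tilde a}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Optimal local preconditioners for FETI-DP]
{The optimal condition number of local preconditioners for FETI-DP with corner constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the smallest condition number that a local preconditioner can achieve for the FETI-DP dual operator of the Poisson problem, with linear elements, quasi-uniform meshes, and corner constraints only.
Let $\ell=1+\ln(H/h)$ in two dimensions and $\ell=H/h$ in three.
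Among preconditioners that couple only multipliers within a small distance $r\ge 8H$, the optimum is of order $\min\{\ell,r^{-2}\}$ if the boundary of the domain is connected, and of order $\ell$ if it is not.
A penalty term with parameter $\eta$ replaces $\ell$ by $\min\{\ell,1+h/(\eta H)\}$.
For square subdomains with uniform meshes and no penalty, we find the exact limit of the optimum as $r\to0$ and $r/H\to\infty$.
\end{abstract}

In~\cite{LPP}, Lee, Park, and Park disproved a strengthened Cauchy--Schwarz inequality, used in~\cite{LP}, between the corner unknowns of FETI-DP and the remaining unknowns.
They also showed that the bound $\kappa(F)\lesssim (H/h)\ell$ for the unpreconditioned dual operator $F$ survives without it.
Here $H$ is the subdomain size, $h$ is the mesh size, and
\begin{equation*}
\ell=\begin{cases} 1+\ln\frac Hh & \textrm{ for } d=2,\\ \frac Hh & \textrm{ for } d=3\end{cases}
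\end{equation*}
is the factor lost in their Poincar\'e-type inequality~\cite[Lemma~2]{LPP}.
Their counterexample is constant on each interior subdomain.
We ask whether functions of this kind leave an ill-conditioning in $F$ that \emph{no} local preconditioner can remove, even though $F$ already contains a global coarse solve.

We say that a matrix acting on Lagrange multipliers has \emph{range} $r$ if it does not couple multipliers at nodes more than $r$ apart.
The lumped and Dirichlet preconditioners, with diagonal or deluxe scaling, have range $O(H)$.
Let $F_\eta$ be the dual operator of~\cite{LP} with penalty parameter $\eta\ge0$, so that $F_0=F$, and set
\begin{equation*}
\kappa_\eta(r)=\inf\{\kappa(KF_\eta): K \textrm{ is symmetric positive definite with range } r\}.
\end{equation*}
For the Poisson problem on a fixed Lipschitz polytope $\Omega\subset\mathbb R^d$, with quasi-uniform meshes and corner constraints only, we prove that
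\begin{equation}\label{main}
\kappa_\eta(r)\asymp\begin{cases}\min\{\ell_\eta,r^{-2}\}&\textrm{ if $\partial\Omega$ is connected},\\ \ell_\eta&\textrm{ otherwise},\end{cases}
\qquad \ell_\eta=\min\Big\{\ell,\,1+\frac{h}{\eta H}\Big\}.
\end{equation}
This holds for $8H\le r\le r_0$, where $r_0\in(0,1]$ depends only on $\Omega$, and with $\ell_0=\ell$.
For the model problem of~\cite{LPP} we also find the exact limiting constant.

The closest earlier results concern individual preconditioners.
For the Dirichlet preconditioner with corner constraints, Mandel and Tezaur~\cite{MT} proved the bound $(1+\ln(H/h))^2$ in two dimensions, and Brenner~\cite{B03} showed that it is sharp; see also the survey~\cite{B07}.
In three dimensions, the bound of Klawonn, Widlund, and Dryja~\cite{KWD} is $(H/h)(1+\ln(H/h))^2$, and they obtain polylogarithmic bounds by adding edge or face constraints.
Constants for particular methods were computed by local Fourier analysis in~\cite{BHM}.
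We are not aware of an earlier lower bound that covers all local preconditioners for $F$.

By~\eqref{main} with $r\asymp H$, one of the two logarithms in two dimensions can be removed locally, while the other cannot once $H^{-2}\ge\ell$.
In three dimensions, under the same condition, both logarithms can be removed and the factor $H/h$ cannot.
Moreover, as $H\to0$ and $H/h\to\infty$, a bounded condition number is attainable with range $O(H)$ if and only if $\eta\gtrsim h/H$.
In~\cite{LP} it is obtained, without a preconditioner, for fixed $\eta>0$.
The preconditioners that attain~\eqref{main} solve problems on overlapping patches, and we make no claim about their running time.

We now fix the setting.
Let $\Omega$ be a bounded connected Lipschitz polytope with $d=2$ or $3$.
Let $\cT_H$ be a simplicial mesh of $\Omega$ and $\cT_h$ a refinement of it.
Both are conforming, shape-regular, and quasi-uniform, with element diameters comparable to $H$ and $h\le H$, respectively.
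Each subdomain $\Omega_j$ is a union of elements of $\cT_H$ and has diameter at most $2H$.
The \emph{corners} are the vertices of $\cT_H$ on the interface.
The space $X_h^c$ consists of the functions $v=(v_j)$ that are continuous and piecewise linear on each $\overline\Omega_j$, vanish on $\partial\Omega$, and are single-valued at the corners.
Its continuous functions form the subspace $V_h\subset H_0^1(\Omega)$.
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\nabla_h$ for the piecewise gradient, and
\begin{equation*}
\tilde a(v,w)=(\nabla_hv,\nabla_hw),\qquad \en{v}^2=\tilde a(v,v),\qquad \tn{v}^2=\en{v}^2+H^{-2}\|v\|^2 .
\end{equation*}
The nodal interpolations on $\cT_H$ and, subdomain by subdomain, on $\cT_h$ are $I^H$ and $I_h$.
Complex-valued functions are allowed as test functions.

Each row of the jump matrix $B$ has the form $(Bv)_a=v_j(P_a)-v_k(P_a)$, where $P_a$ is an interface node that is neither a corner nor on $\partial\Omega$.
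We assume that $B$ has full row rank and kernel $V_h$.
(Redundant multipliers replace $B$ by $TB$, with $T$ acting node by node, and a preconditioner $K$ then corresponds to $T^TKT$, which has the same range.)
We call $v\in X_h^c$ a \emph{lifting} of $\mu$ if $Bv=\mu$.
Solving $Bv=\mu$ node by node gives a \emph{nodal lifting}.
It vanishes at every node that carries no nonzero entry of $\mu$, and it satisfies $\en{v}^2\lesssim h^{d-2}|\mu|^2$.

Let $S$ be the Schur complement of $\tilde a$ after elimination of the interior and corner values.
With $B$ restricted to the remaining unknowns,
\begin{equation*}
F_\eta=B(S+\eta B^TDB)^{-1}B^T .
\end{equation*}
Here $D$ is any symmetric matrix with $\mu^TD\mu\asymp h^{d-2}|\mu|^2$, as is the case when the penalty is $h^{-1}$ times the squared $L^2$ norm of the jump.
The formula for a constrained quadratic minimum gives
\begin{equation}\label{norm}
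\|\mu\|_\eta^2:=\mu^*F_\eta^{-1}\mu=\min_{Bv=\mu}\en{v}^2+\eta\,\mu^*D\mu .
\end{equation}
In particular, with the closed subspace $\cG=\nabla H_0^1(\Omega)$ of $L^2(\Omega)^d$,
\begin{equation}\label{dist}
\|Bv\|_\eta\ge\|Bv\|_0=\min_{u\in V_h}\en{v-u}\ge\dist(\nabla_hv,\cG).
\end{equation}
After scaling, a preconditioner $K$ with $\kappa(KF_\eta)=\kappa$ satisfies
\begin{equation}\label{equiv}
\|\mu\|_\eta^2\le\mu^*K\mu\le\kappa\|\mu\|_\eta^2\quad\forall\mu .
\end{equation}
The constants in $\lesssim$ and $\asymp$ depend only on $\Omega$, the regularity of the meshes, and the constants for $D$.

We need two elementary estimates.
If $v$ is linear on $\tau\in\cT_h$ and $\varphi$ is Lipschitz, a comparison of nodal values gives
\begin{equation}\label{product}
\|\nabla I_h(\varphi v)\|_{L^2(\tau)}\lesssim\|\varphi\|_{L^\infty(\tau)}\|\nabla v\|_{L^2(\tau)}+\|\nabla\varphi\|_{L^\infty(\tau)}\|v\|_{L^2(\tau)} .
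\end{equation}
Next, let $c$ be constant on each $T\in\cT_H$.
Let $Ec\in V_h$ be the coarse piecewise linear function whose value at each interior coarse vertex is the mean of the adjacent values of $c$.
The elements around a vertex are connected through $(d-1)$-faces, so that, as in~\cite{B03b},
\begin{equation}\label{average}
H^{d-2}\sum_{T\in\cT_H}\|c-Ec\|_{L^\infty(T)}^2\lesssim J(c):=H^{-1}\sum_f\|[c]\|_{L^2(f)}^2 .
\end{equation}
Here $f$ runs over the $(d-1)$-faces of $\cT_H$, and $[c]$ is the jump, with $[c]=c$ on $\partial\Omega$.
The first lemma combines these estimates with the argument of~\cite{LPP}.

\begin{lemma}\label{Lem:lift}
Every $v\in X_h^c$ satisfies
\begin{equation}\label{basic}
h^{d-2}|Bv|^2\lesssim\frac Hh\tn{v}^2,\qquad \tn{v-I^Hv}^2\lesssim\ell\,\en{v}^2 .
\end{equation}
Every $\mu$ has a lifting $w$ with $\tn{w}^2\lesssim\ell_\eta\|\mu\|_\eta^2$.
\end{lemma}
\begin{proof}
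We have $h^{d-1}|Bv|^2\lesssim\sum_T\|v\|_{L^2(\partial T)}^2\lesssim H\tn{v}^2$ by the trace inequality on the coarse elements.
By the discrete Sobolev inequality~\cite[Lemma~2.3]{BX}, the squared oscillation of $v$ on $T\in\cT_H$ is $\lesssim H^{2-d}\ell\,|v|_{H^1(T)}^2$.
This gives the second inequality in~\eqref{basic}.

Now let $v$ be the minimizer in~\eqref{norm}.
Since $I^Hv\in V_h$, the function $v-I^Hv$ is a lifting of $\mu$, and $\tn{v-I^Hv}^2\lesssim\ell\|\mu\|_\eta^2$.
If $\eta>0$, let $c$ be the mean of $v$ on each coarse element.
The Poincar\'e and trace inequalities and~\eqref{average} give
\begin{equation*}
\tn{v-Ec}^2\lesssim\en{v}^2+J(c)\lesssim\en{v}^2+H^{-1}h^{d-1}|\mu|^2\lesssim\Big(1+\frac h{\eta H}\Big)\|\mu\|_\eta^2 .
\end{equation*}
We take the better of the two liftings.
\end{proof}

Our test functions are slowly varying versions of the counterexample in~\cite{LPP}.
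They use a continuous piecewise linear function $\theta$ on $\cT_h$, with $0\le\theta\le1$, that vanishes at all coarse vertices and satisfies
\begin{equation}\label{theta}
|\theta|_{H^1(T)}^2+H^{-2}\|1-\theta\|_{L^2(T)}^2\lesssim H^{d-2}\ell^{-1}\quad\forall T\in\cT_H .
\end{equation}
For $d=3$, we take $\theta=1$ at all other nodes, and the left-hand side is $O(h)$.
For $d=2$, we take the interpolant of $\min\{1,\ln(1+\rho/h)/\ln(1+H/h)\}$, where $\rho$ is the distance to the nearest coarse vertex.
Then $|\nabla\theta|\lesssim\ell^{-1}(h+\rho)^{-1}$ and $1-\theta\lesssim\ell^{-1}(1+\ln^+(H/\rho))$, and~\eqref{theta} follows by integration.

We fix a point $Q_j$ in each $\Omega_j$.
For a smooth function $\phi$ on $\mathbb R^d$, we define
\begin{equation*}
z^\phi=I_h\big(\theta\,(\phi(Q_j)-\phi)\big)\quad\textrm{on }\Omega_j .
\end{equation*}

\begin{lemma}\label{Lem:test}
Suppose that $|\nabla\phi|\le L$ and that $\phi$ is constant on each subdomain touching $\partial\Omega$.
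Then $z^\phi$ belongs to $X_h^c$, vanishes at the corners, and satisfies
\begin{equation*}
\tn{z^\phi}\lesssim L,\qquad \|\nabla_hz^\phi+\nabla I_h\phi\|\lesssim\ell^{-1/2}L .
\end{equation*}
If in addition $\phi=0$ on $\partial\Omega$, then $\|Bz^\phi\|_\eta^2\lesssim(\ell^{-1}+\eta H/h)L^2$.
\end{lemma}
\begin{proof}
The function $z^\phi$ vanishes wherever $\theta$ does, and on the subdomains touching $\partial\Omega$.
On $\Omega_j$ we have $|\phi-\phi(Q_j)|\le2HL$ and
\begin{equation*}
z^\phi+I_h\phi=\phi(Q_j)+I_h\big((1-\theta)(\phi-\phi(Q_j))\big).
\end{equation*}
By~\eqref{product} and~\eqref{theta}, this function has energy $\lesssim L^2H^d/\ell$ on each of the $O(H^{-d})$ coarse elements.
This proves the second estimate.
The first follows from it, since $|z^\phi|\le2HL$ and $|\nabla I_h\phi|\lesssim L$.
If $\phi=0$ on $\partial\Omega$, then $z^\phi+I_h\phi$ is a lifting of $Bz^\phi$, and the penalty term in~\eqref{norm} is bounded by~\eqref{basic}.
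\end{proof}

Thus jumps that imitate a gradient field are cheap.
We shall see that jumps imitating a rotational field are not, and that a matrix of short range cannot tell the two apart.
The tool is modulation by a plane wave, as in local Fourier analysis, together with Bernstein's inequality~\cite[Chapter~11]{Boas}:
\begin{equation}\label{Bernstein}
\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|\quad\textrm{for finite sums } f(t)=\sum_kc_ke^{i\omega_kt},\quad -\omega\le\omega_k\le\omega .
\end{equation}
Neither $K$ nor the decomposition has to be periodic.

\begin{proposition}\label{Prop:lower}
For $r\ge8H$ and $\eta\ge0$, we have $\kappa_\eta(r)\gtrsim\min\{\ell_\eta,r^{-2}\}$.
If $\partial\Omega$ is disconnected, there is $r_0>0$, depending only on $\Omega$, such that $\kappa_\eta(r)\gtrsim\ell_\eta$ for $8H\le r\le r_0$.
\end{proposition}
\begin{proof}
Let $K$ have range $r$ and satisfy~\eqref{equiv}.
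Since $\kappa\ge1$, we may assume that $\ell_\eta$ exceeds any fixed constant.
Then $\eta H/h\le1$ and $\ell^{-1}+\eta H/h\lesssim\ell_\eta^{-1}$.
For the first assertion, we may likewise assume that $r$, and hence $H$, is smaller than any fixed constant.

Fix a real nonzero $\phi\in C_c^\infty(\Omega)$.
Let $z_j$ equal $z^\phi$ on $\Omega_j$ and zero on the other subdomains.
Then $z_j\in X_h^c$, because $z^\phi$ vanishes at the corners.
With $\xi_j$ the second coordinate of $Q_j$, we set $v_t=\sum_je^{it\xi_j}z_j$ and
\begin{equation*}
f(t)=(Bv_t)^*K(Bv_t)=\sum_{j,k}(Bz_j)^TK(Bz_k)\cos\big(t(\xi_j-\xi_k)\big).
\end{equation*}
The vector $Bz_j$ is supported in $\overline\Omega_j$, so only terms with $|Q_j-Q_k|\le r+4H\le2r$ occur.
Since $f'(0)=0$, two applications of~\eqref{Bernstein} give
\begin{equation}\label{Taylor}
f(1)\le f(0)+2r^2\sup_{\mathbb R}f .
\end{equation}
By~\eqref{equiv} and Lemma~\ref{Lem:test}, we have $f(0)\lesssim\kappa/\ell_\eta$.
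By~\eqref{basic} and $\tn{v_t}=\tn{z^\phi}$,
\begin{equation*}
f(t)\le\kappa\|Bv_t\|_\eta^2\lesssim\kappa(1+\eta H/h)\tn{z^\phi}^2\lesssim\kappa\quad\forall t .
\end{equation*}
On the other hand, Lemma~\ref{Lem:test} gives $\|\nabla_hv_1+e^{ix_2}\nabla\phi\|\lesssim\ell^{-1/2}+H$.
The fixed field $e^{ix_2}\nabla\phi$ has positive distance from $\cG$, since
\begin{equation*}
\partial_2(e^{ix_2}\partial_1\phi)-\partial_1(e^{ix_2}\partial_2\phi)=ie^{ix_2}\partial_1\phi\not\equiv0 .
\end{equation*}
Hence $f(1)\gtrsim1$ by~\eqref{equiv} and~\eqref{dist}.
Now~\eqref{Taylor} yields $1\lesssim\kappa(\ell_\eta^{-1}+r^2)$, which is the first assertion.

Suppose next that $\partial\Omega$ is disconnected.
Fix a real $g\in C_c^\infty(\mathbb R^d)$ that equals $0$ near one component of $\partial\Omega$ and $1$ near the others.
Choose $r_0\le1$ so small that $g$ is constant on every subdomain touching $\partial\Omega$ and that $2r_0\|\nabla g\|_{L^\infty}\le1/4$.
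Since $\Omega$ is connected and $g$ is not constant on $\partial\Omega$, we have $\nabla g\notin\cG$.
Also $\|\nabla_hz^g+\nabla g\|\lesssim\ell^{-1/2}+h$, which is small when $\ell$ is large.
As above, it follows that
\begin{equation}\label{glower}
(Bz^g)^TK(Bz^g)\gtrsim1 .
\end{equation}

The entries of $Bz^\phi$ are $\theta(P_a)(\phi(Q_j)-\phi(Q_k))$.
Thus $Bz^\phi=\Theta\,(\phi(Q_j))_j$ for a matrix $\Theta$ that annihilates constant vectors and whose $j$th column is supported in $\overline\Omega_j$.
The symmetric matrix $A=\Theta^TK\Theta$ therefore has zero row sums, and $A_{jk}=0$ if $|Q_j-Q_k|>2r$.
Consequently,
\begin{equation}\label{differences}
(Bz^\phi)^*K(Bz^\phi)=-\frac12\sum_{|Q_j-Q_k|\le2r}A_{jk}\,|\phi(Q_j)-\phi(Q_k)|^2 .
\end{equation}
We extend $s^2$ from $[-1/4,1/4]$ to a smooth even function of period one.
Its Fourier series gives real numbers $q_m$ with $\sum m^2|q_m|<\infty$ such that
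\begin{equation*}
s^2=\sum_{m\ge1}q_m|e^{2\pi ims}-1|^2\quad\textrm{for }|s|\le1/4 .
\end{equation*}
We insert $s=g(Q_j)-g(Q_k)$ and use~\eqref{differences} for $g$ and for $\phi_m=e^{2\pi img}-1$.
Each $\phi_m$ vanishes on all of $\partial\Omega$ and has $|\nabla\phi_m|\lesssim m$, so Lemma~\ref{Lem:test} gives
\begin{equation*}
(Bz^g)^TK(Bz^g)=\sum_{m\ge1}q_m(Bz^{\phi_m})^*K(Bz^{\phi_m})\lesssim\frac{\kappa}{\ell_\eta}\sum_{m\ge1}m^2|q_m| .
\end{equation*}
Together with~\eqref{glower}, this proves $\kappa\gtrsim\ell_\eta$.
\end{proof}

We turn to preconditioners that attain these bounds.
For $s\ge H$, let $\{\chi_\alpha\}$ be the tensor-product hat functions of the lattice $s\mathbb Z^d$.
Let $\omega_\alpha$ be the union of the closed subdomains that meet the support of $\chi_\alpha$.
These patches have bounded overlap and diameter at most $2\sqrt d\,s+4H\le8s$.
For $\delta\ge0$, we define a symmetric matrix $K_{s,\delta}$ by
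\begin{equation}\label{patch}
\begin{gathered}
\mu^TK_{s,\delta}\,\mu=\sum_\alpha N_\alpha(\mu)+\eta h^{d-2}|\mu|^2,\\
N_\alpha(\mu)=\min_{Bw=\mu}\int_{\omega_\alpha}\big(|\nabla_hw|^2+\delta w^2\big)\,dx .
\end{gathered}
\end{equation}
Evaluating $N_\alpha$ amounts to solving one conforming problem on $\omega_\alpha$, with natural boundary conditions away from $\partial\Omega$.
The nodal lifting shows that the semidefinite form $N_\alpha$ vanishes when $\mu$ vanishes on $\omega_\alpha$.
Hence $K_{s,\delta}$ has range $8s$.

The second part of the next proof uses the Helmholtz decomposition of a piecewise gradient, as in~\cite{DDPV}.
It localizes divergence-free fields through their potentials, as in~\cite{EW}.

\begin{proposition}\label{Prop:upper}
For $K=K_{H,H^{-2}}$, we have
\begin{equation*}
\|\mu\|_\eta^2\lesssim\mu^TK\mu\lesssim\ell_\eta\|\mu\|_\eta^2\quad\forall\mu .
\end{equation*}
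If $\partial\Omega$ is connected and $H\le s\le1$, then for $K=K_{s,0}$ we have
\begin{equation*}
s^2\|\mu\|_\eta^2\lesssim\mu^TK\mu\lesssim\|\mu\|_\eta^2\quad\forall\mu .
\end{equation*}
\end{proposition}
\begin{proof}
The last term of $\mu^TK\mu$ is comparable to the last term in~\eqref{norm}.
The upper bounds follow from the bounded overlap, if we use in every $N_\alpha$ the lifting of Lemma~\ref{Lem:lift} in the first case and the minimizer in~\eqref{norm} in the second.

Let $w_\alpha$ be a minimizer for $N_\alpha(\mu)$.
In the first case, $w=\sum_\alpha I_h(\chi_\alpha w_\alpha)$ is a lifting of $\mu$, because $\sum_\alpha\chi_\alpha=1$.
By~\eqref{product},
\begin{equation}\label{glue}
\tn{w}^2\lesssim\sum_\alpha N_\alpha(\mu),
\end{equation}
which gives the lower bound.

In the second case, let $v$ be a lifting of $\mu$.
We write $\nabla_hv=\nabla u+\sigma$, where $u\in H_0^1(\Omega)$ and $\sigma\perp\cG$.
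By a theorem of Veeser~\cite[Eq.~(1.2)]{V}, the best approximation error of $\nabla u$ by $\nabla V_h$ is at most a constant times its best approximation error by piecewise constant fields on $\cT_h$.
Since $\nabla_hv$ is such a field, some $u_h\in V_h$ satisfies $\|\nabla(u-u_h)\|\lesssim\|\sigma\|$.
Therefore
\begin{equation*}
\|\mu\|_0\le\en{v-u_h}\lesssim\|\sigma\| .
\end{equation*}
Because $\partial\Omega$ is connected, every divergence-free field in $L^2(\Omega)^d$ is the curl of a potential in $H^1$, scalar for $d=2$ and vector-valued for $d=3$; see~\cite[Chapter~I, Theorems~3.1 and~3.4]{GR}.
By the open mapping theorem, we may write $\sigma=\curl\Psi$ with $\|\Psi\|_{H^1(\Omega)}\lesssim\|\sigma\|$.
The fields $\sigma_\alpha=\curl(\chi_\alpha\Psi)$ are orthogonal to $\cG$ and supported in $\omega_\alpha$.
They sum to $\sigma$, and $\sum_\alpha\|\sigma_\alpha\|^2\lesssim s^{-2}\|\sigma\|^2$.
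Since $v-w_\alpha\in V_h$, we obtain
\begin{equation*}
\|\sigma\|^2=\sum_\alpha(\nabla_hv,\sigma_\alpha)=\sum_\alpha(\nabla_hw_\alpha,\sigma_\alpha)\lesssim s^{-1}\|\sigma\|\Big(\sum_\alpha N_\alpha(\mu)\Big)^{1/2}.
\end{equation*}
Thus $s^2\|\mu\|_0^2\lesssim\sum_\alpha N_\alpha(\mu)$, as required.
\end{proof}

Proposition~\ref{Prop:lower} and Proposition~\ref{Prop:upper}, with $s=r/8$, prove~\eqref{main}.

We next find the exact constant for the model problem of~\cite{LPP}.
Let $\eta=0$, and divide $\Omega=(0,1)^2$ into squares of side $H$, each carrying a uniform mesh of $2n^2$ right triangles, where $n=H/h\ge2$.
Let $X_h^0$ consist of the functions in $X_h^c$ that vanish at the corners, and define $\Floc$ by
\begin{equation*}
\mu^T\Floc^{-1}\mu=\min\{\en{w}^2:w\in X_h^0,\ Bw=\mu\}.
\end{equation*}
This is $F$ with its coarse solve omitted.
It is a sum of subdomain matrices, so it has range $2H$.
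A strengthened Cauchy--Schwarz inequality with constant $\gamma$ would give $\en{v-v_c}^2\le(1-\gamma^2)^{-1}\en{v}^2$, where $v_c$ is the nodal corner part of $v$, and hence $F\le(1-\gamma^2)^{-1}\Floc$.
Although no $\gamma<1$ works for all $H$~\cite[Proposition~1]{LPP}, this consequence is true for each fixed $n$.
Its best constant is
\begin{equation*}
\Lambda_n=\frac1{n^2}\sum_{j,k=0}^{n-1}\Big(\sin^2\frac{(2j+1)\pi}{2n}+\sin^2\frac{k\pi}n\Big)^{-1},
\end{equation*}
and the same number is the limit of the optimal local condition number.

\begin{proposition}\label{Prop:exact}
For the model problem, $\Floc\le F\le\Lambda_n\Floc$ for every $H$.
For fixed $n\ge2$,
\begin{equation*}
\kappa_0(r)\to\Lambda_n\quad\textrm{as } r\to0 \textrm{ and } r/H\to\infty ,
\end{equation*}
and $\lambda_{\max}(\Floc^{-1}F)\to\Lambda_n$ as $H\to0$.
\end{proposition}
\begin{proof}
We begin on the reference square $Y=(-\frac12,\frac12)^2$.
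The energy $\cE(w)=\int_Y|\nabla w|^2\,dy$ of a finite element function is the sum of its squared differences along horizontal and vertical grid edges, with weight $1/2$ on $\partial Y$.
As a form in the nodal values, it is invariant under the symmetries of the square.
For a bilinear function $b$, let $\cP b$ minimize $\cE$ among the finite element functions that agree with $b$ at the four corners.

Put $W=\cP y_1$ and $\beta=\cE(W)$.
Then $0<\beta<1$, since $y_1$ has energy $1$ and is not a minimizer when $n\ge2$.
The nodal values of $W$ are odd in $y_1$ and even in $y_2$, and $\cE(W,u)$ depends only on the corner values of $u$.
Therefore
\begin{equation}\label{forces}
\cE(W,u)=\frac\beta2\Big(\sum_{\textrm{right corners}}u-\sum_{\textrm{left corners}}u\Big),
\end{equation}
where the factor is found by taking $u=W$.
We extend $W$ to the infinite grid by even reflections in the sides of $Y$.
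The extension has period $1$ in $y_2$ and changes sign under a unit shift in $y_1$.
By~\eqref{forces}, its five-point negative Laplacian, without the factor $n^2$, is $2\beta$ at the corner $(\frac12,\frac12)$ and zero away from the integer translates of that corner.
A discrete Fourier expansion gives $\frac12=W(\frac12,\frac12)=2\beta\cdot\Lambda_n/4$, that is, $\beta=1/\Lambda_n$.

We claim that
\begin{equation}\label{bilinear}
\cE(I_hb)\le\Lambda_n\,\cE(\cP b)\quad\textrm{for all bilinear } b .
\end{equation}
By parity, both sides are diagonal in the basis $1,y_1,y_2,y_1y_2$, and they agree on the first three functions.
For $b=y_1y_2$, we have $\cE(I_hb)=\frac16+\frac1{3n^2}\le\frac14$.
Since $\cP b$ is odd in $y_2$, multiplying its nodal values by $2\operatorname{sgn}y_2$ multiplies the energy by at most $4$.
The result has the corner values of $y_1$, so $\cE(\cP b)\ge\beta/4$.
This proves~\eqref{bilinear}.

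Now write $v\in X_h^c$ as $v_0+v_\Pi$, where $v_0\in X_h^0$ and $v_\Pi$ is $\tilde a$-orthogonal to $X_h^0$.
Let $u\in V_h$ interpolate the function that is bilinear on each subdomain and has the corner values of $v$.
By~\eqref{bilinear}, $\en{u}^2\le\Lambda_n\en{v_\Pi}^2$.
Since $u-v_\Pi\in X_h^0$, it follows that $\en{u-v_\Pi}^2\le(\Lambda_n-1)\en{v_\Pi}^2$, and hence
\begin{equation*}
\en{v-u}\le\en{v_0}+(\Lambda_n-1)^{1/2}\en{v_\Pi}\le\Lambda_n^{1/2}\en{v} .
\end{equation*}
As $v-u\in X_h^0$ has the same jump as $v$, we get $F^{-1}\le\Floc^{-1}\le\Lambda_nF^{-1}$, which is the first assertion.

From now on $n$ is fixed, and constants may depend on it.
By the nodal lifting and Lemma~\ref{Lem:lift}, the spectrum of $\Floc$ lies in a compact interval of $(0,\infty)$ independent of $H$.
Choose polynomials $\pi_m$ of degree at most $m$ with $x\pi_m(x)\to1$ uniformly on that interval.
The matrix $\pi_m(\Floc)$ has range $2mH$, so that
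\begin{equation}\label{limsup}
\kappa_0(r)\le(1+o(1))\,\lambda_{\max}(\Floc^{-1}F)\le(1+o(1))\,\Lambda_n\quad\textrm{as } r/H\to\infty .
\end{equation}
Both limits will follow once we show that $\liminf\kappa_0(r)\ge\Lambda_n$; for the second limit, take $r=H^{1/2}$.

We use $W-y_1$ as a corrector, as in periodic homogenization.
Let $Q_j$ be the center of $\Omega_j$.
For $p\in C_c^\infty(\Omega)$, define on $\Omega_j$
\begin{equation*}
\bar p=p(Q_j),\qquad v^p(x)=p(Q_j)\,H\,(W-y_1)\Big(\frac{x-Q_j}H\Big).
\end{equation*}
For small $H$, we have $v^p\in X_h^0$ and $\en{v^p}^2=(1-\beta)\|\bar p\|^2$.
For $u\in V_h$, formula~\eqref{forces} gives
\begin{equation*}
\tilde a(v^p,u)=\beta(\bar p,\partial_1I^Hu)-(\bar p,\partial_1u)=(1-\beta)(\partial_1p,u)+O(H)\en{u} .
\end{equation*}
In the last step we replaced $\bar p$ by $p$, integrated by parts, and used~\eqref{basic}.
Let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|$ on $H_0^1(\Omega)$.
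By~\eqref{dist}, as $H\to0$,
\begin{equation*}
\begin{split}
\|Bv^p\|_0^2&=\en{v^p}^2-\max_{0\ne u\in V_h}\frac{|\tilde a(v^p,u)|^2}{\en{u}^2}\\
&\to\Phi(p):=(1-\beta)\|p\|^2-(1-\beta)^2\|\partial_1p\|_{-1}^2 .
\end{split}
\end{equation*}

Fix a real $p$ with $\|p\|=1$, and put $p_t=e^{it\cdot x}p$ for $t\in\mathbb R^2$.
Let $K$ have range $r\ge8H$ and satisfy~\eqref{equiv}.
The function $f(t)=(Bv^{p_t})^*K(Bv^{p_t})$ is a trigonometric sum whose frequencies $Q_j-Q_k$ have length at most $2r$.
Moreover, $0\le f\le\kappa\|\bar p\|^2\le2\kappa$ for small $H$.
We apply~\eqref{Bernstein} on the line through $t=(0,s)$ and $t'=(s,0)$, where $s>0$, and obtain
\begin{equation*}
\|Bv^{p_t}\|_0^2\le f(t)\le f(t')+6rs\kappa\le\kappa\big(\|Bv^{p_{t'}}\|_0^2+6rs\big).
\end{equation*}
Hence $\liminf\kappa_0(r)\ge\Phi(p_t)/\Phi(p_{t'})$ for every $s$.
Finally, let $s\to\infty$.
Then $\partial_1p_t=e^{isx_2}\partial_1p$ tends to zero weakly in $L^2(\Omega)$, so $\|\partial_1p_t\|_{-1}\to0$.
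Also $\|\partial_1p_{t'}\|_{-1}\le1$, and testing with $p_{t'}$ shows that this norm tends to $1$.
The quotient therefore tends to
\begin{equation*}
\frac{1-\beta}{(1-\beta)-(1-\beta)^2}=\frac1\beta=\Lambda_n . \qedhere
\end{equation*}
\end{proof}

The proof shows that $\Lambda_n$ is the factor by which the FETI-DP coarse problem underestimates the energy of a linear function.
Since $(\sin^2s+\sin^2t)^{-1}-(s^2+t^2)^{-1}$ is bounded on $[-\frac\pi2,\frac\pi2]^2$, we have
\begin{equation*}
\Lambda_n=\frac2\pi\ln n+O(1).
\end{equation*}
For the case $H/h=3$ computed in~\cite{LPP}, we get $\Lambda_3=11/7$.
There the best constant $\gamma$ tends to $1$ as $H\to0$, whereas $F\le(1-\gamma^2)^{-1}\Floc$ holds for all $H$ with $\gamma^2=4/11$.

Our lower bounds concern condition numbers, and they do not imply that the conjugate gradient method is slow.
We close by showing this in the general setting, using Axelsson's argument for a spectrum with two clusters~\cite{A}.

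\begin{proposition}\label{Prop:CG}
Let $\eta=0$ and $K=K_{H,H^{-2}}$.
Suppose that the coarse elements of each subdomain are connected through $(d-1)$-faces, and that each subdomain touching $\partial\Omega$ has a $(d-1)$-face on it.
Then the spectrum of $KF$ lies in $[c_0,C_0]\cup[c_0\ell,C_0\ell]$, with $0<c_0<C_0$ independent of $H$ and $h$.
In exact arithmetic, the preconditioned conjugate gradient method reduces the $F$-norm of the error by a factor $\epsilon\in(0,1)$ within $O(\ln(1+\ell)\ln(2/\epsilon))$ iterations.
\end{proposition}
\begin{proof}
The eigenvalues of $KF$ are the min--max values of $R(\mu)=\mu^TK\mu/\|\mu\|_0^2$, and $1\lesssim R\lesssim\ell$ by Proposition~\ref{Prop:upper}.
We may therefore assume that $\ell$ is large.
Let $N_f$ be the number of subdomains that do not touch $\partial\Omega$.
If the minimizer $v$ in~\eqref{norm} has zero mean on each of them, the Poincar\'e and Friedrichs inequalities give $\tn{v}\lesssim\en{v}$, and hence $R(\mu)\lesssim1$.
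These are $N_f$ linear conditions on $\mu$, so all but the $N_f$ largest eigenvalues are $O(1)$.

Conversely, let $c\ne0$ be constant on each subdomain and zero on those touching $\partial\Omega$.
Put $v=c+I_h((1-\theta)(Ec-c))\in X_h^c$ and $\mu=Bv$.
By~\eqref{product}, \eqref{average}, and~\eqref{theta}, we have $\|\mu\|_0^2\le\en{v}^2\lesssim J(c)/\ell$.
The jump of $v$ is $\theta[c]$.
For large $\ell$, the trace inequality and~\eqref{theta} give $\|\theta\|_{L^2(f)}^2\gtrsim H^{d-1}$ on each coarse face.
Then~\eqref{glue} and~\eqref{basic} yield
\begin{equation*}
\mu^TK\mu\gtrsim H^{-1}h^{d-1}|\mu|^2\gtrsim H^{-1}\sum_f\|\theta[c]\|_{L^2(f)}^2\gtrsim J(c)>0 .
\end{equation*}
Thus $R\gtrsim\ell$ on a space of dimension $N_f$, and the $N_f$ largest eigenvalues are $\asymp\ell$.

Choose $m\lesssim\ln(1+\ell)$ with $\ell(1-c_0/C_0)^{m-1}\le1$.
The polynomial
\begin{equation*}
\Big(1-\frac x{C_0}\Big)\Big(1-\frac x{C_0\ell}\Big)^m
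\end{equation*}
equals $1$ at the origin, and its modulus is at most $1-c_0/C_0$ on both intervals.
Its powers give the iteration bound.
\end{proof}

Under these assumptions, as $H/h\to\infty$, corner constraints alone give $O(\ln\ln(H/h))$ iterations per digit in two dimensions and $O(\ln(H/h))$ in three, independently of the number of subdomains.

\end{document}
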